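# Limit laws for errors-in-variables with pairwise independent error sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *total least squares* (TLS) estimate is considered in an *errors-in-variables* (EIV) model whose measurement errors form mixing sequences, one for each variable. Pešta (2013) stated that the estimate is asymptotically normal if these sequences are *pairwise* independent. We determine which limit laws actually occur under pairwise and, more generally, $k$-wise independence, when the design and the law of each sequence are prescribed. Limits along subsequences are exactly the linear images of arrays with given Gaussian marginals. Limits along the whole sequence correspond to self-similar processes with given Brownian marginals. With two or more covariates, normality can fail for every value of the parameter, even if each error sequence is Gaussian white noise. We identify the linear contrasts that always remain normal, find the sharp tail exponent of the others, and give a stationary ergodic counterexample.

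**Keywords:** errors-in-variables (EIV), total least squares (TLS), dependent errors, pairwise independence, self-similar processes

**Classification:** 60F05, 60G18, 62E20, 62J99

## 1. INTRODUCTION

Our aim is to find all limit laws of the TLS estimate when the errors of different variables are pairwise, but not necessarily mutually, independent.

### 1.1. Errors-in-variables model

We observe
$$Y=Z\beta+\varepsilon,\qquad X=Z+\Theta, \tag{E}$$
where $\beta\in\mathbb R^p$ is unknown and $Z$ is an unknown non-random $n\times p$ matrix with rows $Z_i^\top$. The design is supposed to satisfy
$$\sup_i|Z_i|<\infty,\qquad n^{-1}Z^\top Z\to\Delta>0. \tag{D}$$
Put $d=p+1$. The error matrix $E=[\Theta,\varepsilon]$ has rows $E_i^\top$. The infinite sequence $E^j=(E_{ij})_{i\ge1}$ is called its $j$-th *column*.

### 1.2. Weak dependence

We write $\alpha_j(n)$, $b_j(n)$ and $\varphi_j(n)$ for the coefficients of strong mixing, absolute regularity and uniformly strong mixing of $E^j$; see Bradley (2005). They satisfy $\alpha_j\le b_j\le\varphi_j$. The errors have mean zero and variance $\sigma^2>0$, and for some $\omega>0$ we assume
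$$\begin{gathered}\sup_{i,j}\mathbb E|E_{ij}|^{4+\omega}<\infty,\quad\text{and either}\quad \sum_n\sqrt{\varphi_j(n)}<\infty\ \text{ for all } j,\\ \text{or}\quad b_j(n)\to0\ \text{ and }\ \sum_n\alpha_j(n)^{\omega/(4+\omega)}<\infty\ \text{ for all } j.\end{gathered}\tag{M}$$
Stationarity is not required.

### 1.3. Error structure

The laws of the $d$ columns are fixed throughout. For $2\le k\le d$, let $\mathcal P_k$ be the set of their *couplings* (joint laws) under which any $k$ columns are independent. Thus $\mathcal P_2$ describes pairwise independence, and $\mathcal P_d$ contains only the product law.

Let $e$ range over the subsets of $\{1,\dots,d\}$ with one or two elements. Define
$$T_{\{j\}}(t)=\sum_{i\le t}\binom{Z_iE_{ij}}{E_{ij}^2-\sigma^2},\qquad T_{\{j,l\}}(t)=\sum_{i\le t}E_{ij}E_{il},$$
and put $T=(T_e)_e$ and $W_n(t)=n^{-1/2}T(nt)$. The law of a single block $T_e$ is the same under all couplings in $\mathcal P_2$. We assume that the long-run variances
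$$\Sigma_e=\lim_{n\to\infty}n^{-1}\operatorname{Var}T_e(n) \tag{V}$$
exist. They may be singular. Under (M), assumption (V) holds, for example, for stationary columns and a periodic design.

Let $\Sigma$ be the block diagonal matrix with blocks $\Sigma_e$. We call a coupling *standard* if $\operatorname{Var}W_n(1)\to\Sigma$. The product law is standard (Lemma A.1), and hence so is every coupling in $\mathcal P_k$ when $k\ge4$.

### 1.4. Total least squares estimate

The TLS estimate $\widehat\beta$ is defined by requiring $(\widehat\beta^\top,-1)^\top$ to be an eigenvector of $[X,Y]^\top[X,Y]$ for its smallest eigenvalue. Put $A=[I,\beta]$ and $v=(\beta^\top,-1)^\top$, so that $Av=0$. The *score*
$$D_n=n^{-1/2}\big([X,Y]^\top[X,Y]-n\sigma^2I\big)v=n^{-1/2}\sum_{i\le n}\big(A^\top Z_iE_i^\top+E_iE_i^\top-\sigma^2I\big)v$$
is a fixed linear function $\Lambda W_n(1)$ of $W_n(1)$. We set
$$\Gamma=-\Delta^{-1}(AA^\top)^{-1}A\Lambda .$$

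### 1.5. Known asymptotic results

For independent rows, asymptotic normality of $\widehat\beta$ is classical; see Gleser (1981) and Kukush and Tsaregorodtsev (2016). Qiu, Chen and Chen (2026) prove it when the rows are *jointly* mixing at a suitable rate.

Pešta (2011) obtained strong consistency when the columns are separately mixing and pairwise independent. This is a natural hypothesis, since every entry of $[X,Y]^\top[X,Y]$ involves at most two columns. Pešta (2013, Theorems 2.3 and 2.4) then stated asymptotic normality in the same setting, provided that $\operatorname{Var}D_n$ has a positive definite limit. The proof derives mixing of the summands of $D_n$ from Theorem 5.2 of Bradley (2005), which requires mutual independence. For $p\ge2$, the question of what pairwise independence implies is therefore left open.

It is well known that limited independence *between the terms* of one sequence does not give a central limit theorem; see Janson (1988), Bradley and Pruss (2009), Bradley (2009) and Avanzi et al. (2020). Pairwise independent couplings of whole sequences are studied in ergodic theory (Janvresse and de la Rue, 2007). Our problem differs from these counterexamples in that the entire law of each sequence is given in advance, and any $k$ of the sequences jointly obey the central limit theorem. We know of no earlier classification of limit laws under such constraints.

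## 2. LIMIT LAWS

Assumptions (D), (M) and (V) are in force. All proofs are given in the Appendix.

Two classes describe the limits. In their definitions, $S$ ranges over the subsets of $\{1,\dots,d\}$ with $|S|\le k$.

* $\mathcal M_k$ is the set of laws of arrays $W=(W_e)_e$ such that, for every $S$, the blocks $W_e$ with $e\subseteq S$ are independent and $\mathcal N(0,\Sigma_e)$.
* $\mathcal B_k$ is the class of continuous processes $B=(B_e)_e$ such that, for every $S$, the blocks $B_e$ with $e\subseteq S$ are independent Brownian motions with covariances $\Sigma_e$.

Let $\varrho(U,V)=\sup|\mathbb Ef(U)-\mathbb Ef(V)|$, the supremum being over 1-Lipschitz functions with $|f|\le1$. This distance metrizes convergence in law.

The first main result says that the constraints defining $\mathcal B_k$ are the only ones that survive in the limit.

**Theorem 2.1 (Realization).**

(a) *Under every coupling in $\mathcal P_k$,*
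$$\sqrt n(\widehat\beta-\beta)=\Gamma W_n(1)+o_P(1).$$
*Every subsequence has a further subsequence along which the finite-dimensional laws of $W_n$ converge to those of some $B\in\mathcal B_k$, and $\operatorname{Var}W_n(1)\to\operatorname{Var}B(1)$.*

(b) *For every $B\in\mathcal B_k$ there is a coupling in $\mathcal P_k$ under which*
$$\varrho\big(W_n(1),n^{-1/2}B(n)\big)\to0,\qquad \operatorname{Var}W_n(1)-n^{-1}\operatorname{Var}B(n)\to0 .$$
*Under this coupling, the law of any finite number of rows is absolutely continuous with respect to their law under mutual independence.*

Call $B$ *self-similar* if $c^{-1/2}B(c\,\cdot)$ has the law of $B$ for every $c>0$. Write $\Gamma\mu$ for the image of a law $\mu$ under $\Gamma$.

**Theorem 2.2 (All limit laws of the TLS estimate).**

(a) *A law is a subsequential limit of $\sqrt n(\widehat\beta-\beta)$ under some coupling in $\mathcal P_k$ if and only if it equals $\Gamma\mu$ for some $\mu\in\mathcal M_k$. If $\Sigma'$ is the covariance of a law in $\mathcal M_k$, there is a single coupling in $\mathcal P_k$ with $\operatorname{Var}W_n(1)\to\Sigma'$ whose set of subsequential limits is*
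$$\{\Gamma\mu:\ \mu\in\mathcal M_k\text{ has covariance }\Sigma'\}.$$

(b) *A law is the limit of the whole sequence $\sqrt n(\widehat\beta-\beta)$ under some coupling in $\mathcal P_k$ if and only if it is the law of $\Gamma B(1)$ for some self-similar $B\in\mathcal B_k$.*

We now apply this to a contrast $C_n=\sqrt n\,a^\top(\widehat\beta-\beta)$, where $a\in\mathbb R^p$. Write $a^\top\Gamma w=\sum_ec_e^\top w_e$ and put
$$s_e=(c_e^\top\Sigma_ec_e)^{1/2},\qquad \tau^2=\sum_es_e^2,\qquad J=\bigcup_{e:\,s_e>0}e .$$
Thus $\tau^2$ is the asymptotic variance under standard couplings, and $J$ is the set of columns that affect the contrast. Define
$$\kappa=\max\Big\{\sum_es_ex_e:\ \sum_{e\subseteq S}x_e^2\le1\ \text{ whenever }|S|\le k\Big\}.$$

**Theorem 2.3 (Normality criterion and sharp tails).** *Let $\tau>0$.*

(a) *Under every coupling in $\mathcal P_k$, and for every $y>0$,*
$$\limsup_{n\to\infty}\mathbb P(|C_n|\ge y)\le2e^{-y^2/(2\kappa^2)}.$$
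*Moreover, $\tau^2\le\kappa^2\le\frac{d(d-1)}{k(k-1)}\tau^2$.*

(b) *If $|J|\le k$, then $C_n$ converges in law to $\mathcal N(0,\tau^2)$ under every coupling in $\mathcal P_k$.*

(c) *If $|J|>k$, then $\kappa>\tau$. Under some standard coupling in $\mathcal P_k$, the whole sequence $C_n$ converges to a law $\nu$ with variance $\tau^2$ and*
$$\lim_{y\to\infty}y^{-2}\log\nu([y,\infty))=-\frac1{2\kappa^2}.$$
*In particular, $\nu$ is not normal.*

(d) *If $|J|>k$, then under some standard coupling in $\mathcal P_k$ a subsequential limit of $C_n$ is symmetric and gives no mass to a neighbourhood of zero. In contrast, under any coupling in $\mathcal P_k$, the support of a limit of the whole sequence $C_n$ is an interval.*

Part (d) shows that the two classes in Theorem 2.2 differ whenever some contrast has $|J|>k$.

As an example, take standard Gaussian white noise columns, $\beta=0$, $\Delta=\delta I$ and $a=(1,\dots,1)^\top$. The non-zero weights are $s_{\{d\}}=\sqrt{p/\delta}$ and $s_{\{j,d\}}=1/\delta$. By symmetry, the maximum defining $\kappa$ is attained with all $x_{\{j,d\}}$ equal, which gives
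$$\frac{\kappa^2}{\tau^2}=\frac{\delta+p/(k-1)}{\delta+1}.$$

The case $|J|>k$ is the typical one.

**Corollary 2.4 (Failure for every parameter).** *Let $2\le k\le p$, and suppose that $\Sigma_e>0$ for all two-element sets $e$. This holds whenever each column is strictly stationary. Then $|J|=d$ for all $a$ outside finitely many proper subspaces. Consequently, for every $\beta$ there is a standard coupling in $\mathcal P_k$ under which $\sqrt n(\widehat\beta-\beta)$ converges to a non-normal law.*

Apply the corollary to standard Gaussian white noise columns. The coupling comes from Theorem 2.1(b), so its rows have Lebesgue densities. Since it is standard,
$$\operatorname{Var}(t^\top D_n)\to|v|^2\,t^\top A^\top\Delta At+|t|^2|v|^2+(t^\top v)^2>0\qquad(t\ne0).$$
All hypotheses of Theorems 2.3 and 2.4 of Pešta (2013) are then satisfied. Hence those theorems do not hold as stated for any $p\ge2$.

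The couplings in Theorem 2.1 need not be stationary or ergodic. The next result shows that these properties do not restore normality.

**Theorem 2.5 (Stationary ergodic errors).** *Let $p\ge2$, let all coordinates of $\beta$ be non-zero, and let $(Z_i)$ be periodic with mean $\bar z\ne0$. There is a strictly stationary ergodic sequence $(E_i)$, which is a shift-equivariant function of an i.i.d. sequence, such that:*

* *any $p$ columns are independent standard Gaussian white noises;*
* *each row has a density, and all joint moments of order at most four are those of independent $\mathcal N(0,1)$ entries;*
* *$\sqrt n(\widehat\beta-\beta)$ converges to a non-normal law.*

Joint mixing of the rows does restore normality, however slow it is.

**Corollary 2.6 (Joint mixing without a rate).** *Suppose that the columns are pairwise independent, the sequence of rows is $\alpha$-mixing, and $\operatorname{Var}D_n$ converges. Then $\sqrt n(\widehat\beta-\beta)$ converges to a centered normal law.*

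This corollary is in the spirit of the uniform integrability criterion of Denker (1986).

## 3. CONCLUSIONS

Under pairwise independence of mixing error sequences, the TLS estimate is $\sqrt n$-consistent and its limit laws are sub-Gaussian. Theorem 2.2 lists all of these laws. For stationary columns, $k$-wise independence guarantees normality of the whole estimate only when $k=p+1$. It guarantees normality of a contrast exactly when at most $k$ columns affect that contrast.

### 3.1. Discussion

In the counterexamples the asymptotic variance is the same as under mutual independence. An interval based on normal quantiles can therefore be invalid even if that variance is known. By Theorem 2.3, the interval
$$a^\top\widehat\beta\pm\kappa\sqrt{2n^{-1}\log(2/\eta)}$$
has asymptotic coverage at least $1-\eta$ under every coupling in $\mathcal P_k$. No smaller constant than $\kappa$ has this property for all small $\eta$. We do not treat the estimation of $\kappa$, but part (a) bounds it by an explicit multiple of $\tau$.

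The $\varphi$-mixing alternative in (M) is that of Pešta (2013). In the other alternative we use the exponent that the central limit theorem requires for products of two errors, and we add absolute regularity. The latter is used only to construct the couplings in Theorem 2.1(b). We do not know whether it can be dropped, nor exactly which limits arise from jointly stationary couplings.

## A. APPENDIX

The following published facts are used.

**(F1)** For a sequence of termwise functions of finitely many mutually independent sequences, the $\alpha$- and $\varphi$-coefficients are at most the sums of the individual coefficients (Bradley, 2005, Theorem 5.2). If $U,V$ are measurable with respect to $\sigma$-fields with coefficients $\alpha,\varphi$, then $|\operatorname{Cov}(U,V)|$ is at most $2\sqrt\varphi\|U\|_2\|V\|_2$, and at most $10\alpha^{1-2/r}\|U\|_r\|V\|_r$ for $r>2$ (Lin and Lu, 1997, Section 1.2).

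**(F2)** Let $\xi_i$ be centered and bounded in $L^r$, $r>2$, with $n^{-1}\operatorname{Var}\sum_{i\le n}\xi_i\to s^2$. If the sequence is $\varphi$-mixing, or if $\sum\alpha(n)^{1-2/r}<\infty$, then $n^{-1/2}\sum_{i\le n}\xi_i$ converges in law to $\mathcal N(0,s^2)$ (Utev, 1990; Herrndorf, 1984).

**(F3)** Let $U,V$ be random vectors. On an extended probability space there is a copy $V^*$ of $V$, independent of $U$, such that $\mathbb P(V^*\ne V)$ equals the absolute regularity coefficient between $U$ and $V$ (Berbee, 1979).

Apply (F1) with $r=2+\omega/2$ to each block of $T$. For every pairwise independent coupling this gives
$$\mathbb E|T(t)-T(s)|^2\le K(t-s+1),\qquad 0\le s\le t. \tag{1}$$
Here and below, $K$ denotes a constant that may change from line to line.

**Lemma A.1.** *Under mutual independence, $\operatorname{Var}W_n(1)\to\Sigma$, and the finite-dimensional laws of the blocks of $W_n$ converge to those of independent Brownian motions with covariances $\Sigma_e$. The same holds if we adjoin independent copies of some columns, together with all new blocks obtained by substituting copies for originals.*

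*Proof.* The summands of two distinct blocks are uncorrelated at all lags. Indeed, either the blocks use disjoint columns, or some column occurs in their product only once, as an independent centered factor. Hence the covariance of $W_n(t)$ converges to the asserted block diagonal matrix. By (F1), (F2) and the Cramér–Wold theorem, $W_n(t)$ is asymptotically normal for each $t$.

Given finitely many consecutive time intervals, delete the first $\lfloor\sqrt n\rfloor$ summands of each. By (1) this is negligible, so mixing makes the increments asymptotically independent. The characteristic function of $W_n(t)-W_n(s)$ therefore converges to the ratio of the limiting characteristic functions of $W_n(t)$ and $W_n(s)$. ∎

We use the notation $f_S$ in two settings. On a product of $d$ probability spaces, $f_S$ is obtained from $f$ by integrating out the coordinates outside $S$. On a product of probability spaces indexed by the sets $e$, it is obtained by integrating out the blocks with $e\not\subseteq S$. In both cases $(f_S)_{S'}=f_{S\cap S'}$. The truncated Hoeffding decomposition
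$$\Pi f=\sum_{|S|\le k}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f_{S'}$$
satisfies, by inclusion–exclusion,
$$(\Pi f)_S=f_S\quad(|S|\le k),\qquad \|\Pi f\|_\infty\le3^d\max_{|S|\le k}\|f_S\|_\infty. \tag{2}$$

The next lemma turns approximate $k$-wise independence into exact $k$-wise independence. Results of this kind go back to Alon, Goldreich and Mansour (2003). We need a version for bounded densities whose constants do not depend on the spaces.

**Lemma A.2.** *For $M\ge1$ and $\epsilon>0$ there is $\delta=\delta(d,M,\epsilon)>0$ with the following property. Let $Q$ be a product of $d$ probability measures, and let $0\le h\le M$ satisfy $\|h_S-1\|_1\le\delta$ for all $|S|\le k$. Then there is $\tilde h\ge0$ with $\tilde h_S=1$ for all $|S|\le k$ and $\|\tilde h-h\|_1\le\epsilon$.*

*Proof.* All index sets in this proof have at most $k$ elements. Put $f=h-1$ and fix $\eta>0$. By descending induction on $|S|$, define
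$$F_S=\{|f_S|>\eta\}\cup\bigcup_{S'\supsetneq S}\{(\mathbf 1_{F_{S'}})_S>\eta\}.$$
The event $F_S$ depends only on the coordinates in $S$. Markov's inequality gives
$$Q(F_S)\le\eta^{-1}\Big(\delta+\sum_{S'\supsetneq S}Q(F_{S'})\Big).$$
Thus $F=\bigcup_SF_S$ satisfies $Q(F)\le K(d,\eta)\delta$.

Let $x\notin F$. Then $(\mathbf 1_{F_{S'}})_S(x)=(\mathbf 1_{F_{S'}})_{S\cap S'}(x)$. This is zero if $S'\subseteq S$. Otherwise it is at most $\eta$, because $x\notin F_{S\cap S'}$. Hence $(\mathbf 1_F)_S(x)\le2^d\eta$, and $g=f\mathbf 1_{F^c}$ satisfies
$$|g_S(x)|\le\eta(1+2^dM).$$
This bound holds at every point, since $g_S$ vanishes at those values of the $S$-coordinates that do not extend to a point outside $F$.

By (2), $\|\Pi g\|_\infty\le\theta:=3^d\eta(1+2^dM)$. Put
$$\tilde h=1+\frac{g-\Pi g}{1+\theta}.$$
Since $g\ge-1$, we have $\tilde h\ge0$, and (2) gives $\tilde h_S=1$. Finally, $\|\tilde h-h\|_1\le MQ(F)+\theta(M+1)$. Choose first $\eta$ and then $\delta$ small. ∎

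**Lemma A.3.** *For $R>1$ and $\epsilon>0$ there is $N_0(R,\epsilon)$ with the following property. For every integer $N\ge N_0$ and every $B\in\mathcal B_k$, the $d$ segments $(E_{ij})_{N<i\le RN}$ have a $k$-wise independent coupling, absolutely continuous with respect to their product law, under which*
$$\sup_{1\le t\le R}\varrho\big(N^{-1/2}(T(tN)-T(N)),\,B(t)-B(1)\big)\le\epsilon .$$

*Proof.* By (1) and the corresponding bound for $B$, it suffices to treat a sufficiently fine finite grid of values of $t$. Let $V_N$ collect the vectors $N^{-1/2}(T(tN)-T(N))$ over the grid, and let $\mu$ be the law of the corresponding vector for $B$. Let $Q$ be the product law of the segments. By Lemma A.1, under $Q$ the law of $V_N$ converges to a Gaussian product $\gamma=\bigotimes_e\gamma_e$. For $|S|\le k$, the laws $\mu$ and $\gamma$ have the same marginal on the blocks $e\subseteq S$.

Fix $\eta>0$. Partition the space of each block into finitely many $\gamma_e$-continuity sets, so that those of diameter greater than $\eta$ have total mass at most $\eta$. On a product cell $C$, put $h=\mu(C)/\gamma(C)$. If $\gamma(C)=0$, then also $\mu(C)=0$, and we put $h=0$. Then $h_S=1$ holds $\gamma$-almost everywhere for $|S|\le k$. Moreover, $h$ is bounded by a constant that does not depend on $B$.

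Consider $H=h(V_N)$ as a function of the $d$ segments. Fix $S$ with $|S|\le k$, and form $V_N'$ by replacing the columns outside $S$ with independent copies. By Lemma A.1, $(V_N,V_N')$ converges to a pair $(V,V')$ of vectors with law $\gamma$ that share the blocks $e\subseteq S$ and are otherwise independent. Therefore
$$\mathbb E_QH_S^2=\mathbb E\,h(V_N)h(V_N')\to\mathbb E\,h(V)h(V')=\int h_S^2\,d\gamma=1 .$$
Also $\mathbb E_QH\to1$, so $\|H_S-1\|_2\to0$. These limits are uniform in $B$, because there are finitely many cells and $h$ is uniformly bounded.

Lemma A.2 now gives $k$-wise independent couplings $\tilde HQ$ with $\|\tilde H-H\|_1\to0$. Under them, $\mathbb P(V_N\in C)\to\mu(C)$ for every cell, again uniformly in $B$. Hence $V_N$ can be coupled with a vector of law $\mu$ so that both lie in the same cell with probability tending to one. Except with probability $K\eta$, that cell has diameter at most $K\eta$. Take $\eta$ small. ∎

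**Proof of Theorem 2.1.** (a) By (1), $W_n(1)=O_P(1)$. Hence
$$M_n:=n^{-1}[X,Y]^\top[X,Y]-\sigma^2I\to A^\top\Delta A$$
in probability. The smallest eigenvalue of the limit is simple, with eigenvector $v$. So $\widehat\beta$ exists with probability tending to one and is consistent.

Put $\widehat A=[I,\widehat\beta]$ and $\widehat v=(\widehat\beta^\top,-1)^\top$. Since $\widehat v$ is an eigenvector of $M_n$ and $\widehat A\widehat v=0$, we have $\widehat AM_n\widehat v=0$. Equivalently,
$$\widehat AM_n[I,0]^\top\sqrt n(\widehat\beta-\beta)=-\widehat AD_n .$$
The matrix on the left converges in probability to $AA^\top\Delta$, which proves the expansion.

By (1) and a diagonal argument, the vectors $W_n(t)$ with rational $t$ converge jointly along a further subsequence. By Lemma A.1, the limit has the marginals required in $\mathcal B_k$. Each of its coordinates is Brownian, so it extends continuously to all $t\ge0$. Bound (1) then extends the convergence to all $t$.

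For each block $e$, the vector $W_{n,e}(1)$ converges in law and its second moment converges to that of the limit. Thus
$$\{|W_n(1)|^2\}_{n\ge1}\ \text{ is uniformly integrable}, \tag{3}$$
and the covariances converge.

(b) We use Lemma A.3 on consecutive time windows whose ratios of endpoints grow slowly. The approximation is poor near the start of a window, so the endpoints will be randomized.

*Step 1: the windows.* Choose integers $4\le r_1\le r_2\le\cdots$ tending to infinity, and integers $n_m$ with $n_{m+1}=r_mn_m$, such that
$$n_m\ge N_0(r_{m+1}^2,r_{m+1}^{-2})\quad\text{for all }m.$$
This is possible by taking $n_1$ large and keeping the ratio constant until $n_m$ permits an increase. For $\theta\in[0,1]$, put $x_m=\lfloor n_mr_m^\theta\rfloor$. Then
$$n_m\le x_m\le n_{m+1},\qquad 4x_m\le x_{m+1}\le r_{m+1}^2x_m .$$

*Step 2: a coupling $P_\theta$.* Generate the first $x_1$ rows under mutual independence. Suppose that a $k$-wise independent coupling of the first $x_m$ rows has been constructed.

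For column $j$, let $U_j$ be its entries up to $x_m$, let $V_j$ be its entries in $(x_m,x_{m+1}]$, and let $V_j'$ be its entries in $(2x_m,x_{m+1}]$. By (F3), there is a joint law of $(U_j,V_j,V_j^*)$ under which $V_j^*$ is a copy of $V_j'$ independent of $U_j$ and
$$\mathbb P(V_j^*\ne V_j')\le b_j(x_m). \tag{4}$$
Let $\mathcal K_j$ be the conditional law of $V_j$ given $(U_j,V_j^*)$.

Apply Lemma A.3 with $N=2x_m$, $R=r_{m+1}^2$ and $\epsilon=1/R$ to the process $N^{-1/2}B(N\,\cdot)\in\mathcal B_k$. Restrict the resulting coupling to $(2x_m,x_{m+1}]$, and draw $(V_1^*,\dots,V_d^*)$ from it, independently of the rows already constructed. Then draw the $V_j$ conditionally independently from $\mathcal K_j(U_j,V_j^*;\cdot)$.

If $|S|\le k$, the $2|S|$ vectors $U_j,V_j^*$ with $j\in S$ are independent. Hence the triples $(U_j,V_j,V_j^*)$ with $j\in S$ are independent and have the laws chosen above. This extends the $k$-wise independent coupling to $x_{m+1}$ rows, and (4) holds.

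Absolute continuity is also inherited. By induction, $(U_j,V_j^*)_{j\le d}$ has a density with respect to the product of its $2d$ marginals, and the kernels map that product to the product law of the columns. Kolmogorov's extension theorem gives $P_\theta\in\mathcal P_k$.

*Step 3: the error for fixed $\theta$.* Let $2x_m<n\le x_{m+1}$. Split $T(n)$ and $B(n)$ at $2x_m$. Bound (1) controls the initial parts, while Lemma A.3 and (4) control the increments. Under $P_\theta$ we get
$$\varrho\big(W_n(1),n^{-1/2}B(n)\big)\le K\sqrt{x_m/n}+r_{m+1}^{-2}+2\sum_jb_j(x_m). \tag{5}$$
Since $\varrho\le2$, this also holds for $x_m<n\le2x_m$ after enlarging $K$.

*Step 4: averaging.* Let $P=\int_0^1P_\theta\,d\theta$. The integral is well defined, since the law of finitely many rows depends on $\theta$ only through finitely many integers $x_m$. All $P_\theta$ have the same marginals on $k$ columns, so $P\in\mathcal P_k$. Absolute continuity is preserved.

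For uniformly distributed $\theta$, let $m$ be the index with $x_m<n\le x_{m+1}$. If $n_l<n\le n_{l+1}$, then $m\in\{l-1,l\}$. For $c>1$, the event $x_i\in[n/c,n)$ has probability at most $\log c/\log r_i$. Hence $x_m/n\to0$ in probability as $n\to\infty$. Integrating (5) over $\theta$ proves the first limit.

The second limit follows from the first, from (3), and from the uniform integrability of $|B(n)|^2/n$. ∎

**Proof of Theorem 2.2.** We use the following *bridge construction*. Divide $(0,\infty)$ into consecutive intervals $(t_{m-1},t_m]$ of lengths $\ell_m$. Let $W^m$ have laws in $\mathcal M_k$ with a common covariance $\Sigma'$, and let $B_m^\circ$ be Brownian bridges with covariance $\Sigma'$, all independent. Put $B(0)=0$ and
$$B(t_{m-1}+s\ell_m)-B(t_{m-1})=\sqrt{\ell_m}\,\big(sW^m+B_m^\circ(s)\big),\qquad0\le s\le1. \tag{6}$$
For $|S|\le k$, on the blocks $e\subseteq S$ this is the usual construction of Brownian motion from increments and bridges. So $B\in\mathcal B_k$ and $\operatorname{Var}B(t)=t\Sigma'$.

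(a) Theorem 2.1(a) shows that there are no limits other than those asserted. Conversely, take a countable dense set of laws in $\mathcal M_k$ with covariance $\Sigma'$, and let each be the law of $W^m$ for infinitely many $m$. Use (6) with $t_0=0$ and $t_m=m!$ for $m\ge1$. Then $t_m^{-1/2}B(t_m)-W^m\to0$ in $L^2$. Theorem 2.1(b) gives the required coupling, since a set of subsequential limits is closed.

(b) Sufficiency follows from Theorem 2.1(b). Suppose now that the whole sequence converges to $\nu$. Since $W_n(t)=(\lfloor nt\rfloor/n)^{1/2}W_{\lfloor nt\rfloor}(1)$, Theorem 2.1(a) gives $B\in\mathcal B_k$ such that $t^{-1/2}\Gamma B(t)$ has law $\nu$ for every $t>0$.

The laws of all such processes form a non-empty closed convex set of measures on the space of continuous paths. This set is compact, because each coordinate has a fixed law. The scalings $B\mapsto c^{-1/2}B(c\,\cdot)$ act on it as commuting continuous affine maps. The Markov–Kakutani theorem gives a common fixed point, which is the required self-similar law. ∎

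**Proof of Theorem 2.3.** Put $L(w)=a^\top\Gamma w$. Call $e$ *active* if $s_e>0$, and for active $e$ put $\xi_e=c_e^\top w_e/s_e$. Then $L=\sum s_e\xi_e$. Inactive coordinates may be omitted in the definition of $\kappa$.

Let $\gamma=\bigotimes_e\mathcal N(0,\Sigma_e)$. If $h\ge0$ and $h_S=1$ for all $|S|\le k$, then $h\gamma\in\mathcal M_k$. To *symmetrize* a law in $\mathcal M_k$, we multiply its blocks by independent fair signs. The result is symmetric, lies in $\mathcal M_k$, and has covariance $\Sigma$.

(a) The number $\kappa$ is the dual norm of $s=(s_e)$ for the norm $\max_{|S|\le k}(\sum_{e\subseteq S}x_e^2)^{1/2}$. The dual unit ball is the convex hull of the Euclidean unit balls of the corresponding coordinate subspaces. Hence $s=\sum_Ss^S$, where $s^S$ is supported on $\{e\subseteq S\}$ and $\sum_S|s^S|=\kappa$.

Under any law in $\mathcal M_k$ we thus have $L=\sum_S|s^S|N_S$, with each $N_S$ standard normal. Jensen's inequality gives $\mathbb Ee^{tL}\le e^{t^2\kappa^2/2}$. Chernoff's bound and Theorem 2.1(a) prove the tail estimate.

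The point $x=s/\tau$ is feasible, so $\kappa\ge\tau$. Summing the constraints over $|S|=k$ gives $\binom{d-2}{k-2}|x|^2\le\binom dk$ for every feasible $x$. The upper bound on $\kappa$ follows by the Cauchy–Schwarz inequality.

(b) All active sets lie in $J$. So the active $\xi_e$ are independent standard normal under every law in $\mathcal M_k$, and Theorem 2.1(a) applies.

(c) Every $S$ with $|S|\le k$ now fails to contain some active set. The point $s/\tau$ therefore satisfies all constraints strictly, and $\kappa>\tau$.

Let $x\ge0$ attain $\kappa$. For an integer $m\ge1$, let $F_m$ be the event that $\xi_e\ge mx_e$ for all active $e$, and put $f=\mathbf 1_{F_m}/\gamma(F_m)$. With $\bar\Phi$ the standard normal tail, for $|S|\le k$ we have
$$\|f_S\|_\infty=\prod_{e\subseteq S\text{ active}}\bar\Phi(mx_e)^{-1}\le\exp\{m^2/2+o(m^2)\}.$$
Put $K_m=3^d\max_{|S|\le k}\|f_S\|_\infty$. By (2), the function $1+(f-\Pi f)/K_m$ is at least $f/K_m$ and is the density of a law $\mu_m\in\mathcal M_k$. Thus $\mu_m(F_m)\ge1/K_m$, and $L\ge\kappa m$ on $F_m$.

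Mix the $\mu_m$ with weights proportional to $m^{-2}$ and symmetrize. Taking $m=\lceil y/\kappa\rceil$, we see that the resulting law $\mu$ satisfies
$$\mu(L\ge y)\ge\exp\{-(1+o(1))y^2/(2\kappa^2)\},\qquad y\to\infty. \tag{7}$$

Use (6) with independent $W^m\sim\mu$ and $t_m=2^{m+\theta}$, $m\in\mathbb Z$, where $\theta$ is an independent uniform variable on $[0,1)$. The series of increments converges at $m=-\infty$ because $\sum_{m\le0}\ell_m<\infty$. Scaling only shifts $\theta$ modulo one. So $B\in\mathcal B_k$ is self-similar, with $\operatorname{Var}B(1)=\Sigma$. By Theorem 2.1(b), $C_n$ converges under a standard coupling to the law $\nu$ of $L(B(1))$.

Given $\theta$, the vector $B(1)$ equals $\sum_{m\le0}q_mW^m$ plus an independent centered Gaussian vector, where $q_m\ge0$ and $q_m^2\to2^{m-1}$ as $\theta\downarrow0$. Fix $\epsilon\in(0,1)$. Choose $M$ and $\theta_0\in(0,1)$ so that $q:=\sum_{m=-M}^0q_m^2\ge1-\epsilon$ for $\theta\le\theta_0$. The remaining terms of $B(1)$ have a symmetric sum. Hence (7) gives, uniformly in $\theta\le\theta_0$,
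$$\mathbb P\big(L(B(1))\ge y\mid\theta\big)\ge\frac12\prod_{m=-M}^0\mu(L\ge q_my/q)\ge\exp\Big\{-\frac{(1+o(1))y^2}{2\kappa^2(1-\epsilon)}\Big\}.$$
Integrate over $\theta\le\theta_0$ and let $\epsilon\downarrow0$. Together with the bound in (a), this gives the tail exponent.

(d) Let $F$ be the set where $|\sum\pm s_e\xi_e|<\delta$ for some choice of signs. Integrating over an active block $e\not\subseteq S$ shows that $(\mathbf 1_F)_S\le K\delta$ for $|S|\le k$. By (2), if $\delta$ is small, then
$$\|\Pi f\|_\infty\le\tfrac12\|f\|_\infty$$
for every bounded $f$ vanishing outside $F$. The contraction principle gives such an $f$ with
$$f=-\mathbf 1_F+\mathbf 1_F\,\Pi f,\qquad\|f\|_\infty\le2 .$$
The function $h=1+f-\Pi f$ vanishes on $F$ and equals $1-\Pi f\ge0$ elsewhere. It satisfies $h_S=1$ for $|S|\le k$. Since $F$ is invariant under sign changes of the blocks, the symmetrization of $h\gamma$ gives no mass to $\{|L|<\delta\}$. Theorem 2.2(a) proves the first assertion.

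Suppose next that the whole sequence $C_n$ converges to $\nu$. The proof of Theorem 2.2(b), with $a^\top\Gamma$ in place of $\Gamma$, gives a self-similar $B\in\mathcal B_k$ with $L(B(1))\sim\nu$. The process $O(t)=e^{-t/2}L(B(e^t))$ is stationary and continuous, with marginal law $\nu$. It is a finite sum of centered Ornstein–Uhlenbeck processes, so its time averages tend to zero almost surely.

Assume that $\nu$ gives no mass to $(y_1,y_2)$, where $y_1<y_2$, but positive mass to both sides. By continuity, almost every path stays in $(-\infty,y_1]$ or stays in $[y_2,\infty)$, and both cases have positive probability. The time averages then force $y_2\le0\le y_1$, a contradiction. ∎

**Proof of Corollary 2.4.** A stationary $\alpha$-mixing sequence, extended to $\mathbb Z$, has a trivial remote past. It is therefore purely non-deterministic, and its spectral density $f_j$ is positive almost everywhere by the Kolmogorov–Szegő theorem. The autocovariances are summable by (F1). Parseval's identity gives
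$$\Sigma_{\{j,l\}}=\sum_{h\in\mathbb Z}\operatorname{Cov}(E_{0j},E_{hj})\operatorname{Cov}(E_{0l},E_{hl})=2\pi\int_{-\pi}^{\pi}f_jf_l>0 .$$

The map $a\mapsto u=A^\top(AA^\top)^{-1}\Delta^{-1}a$ is an isomorphism onto $v^\perp$, and $s_{\{j,l\}}^2=(u_jv_l+u_lv_j)^2\Sigma_{\{j,l\}}$. If $j\notin J$, then $u_jv_l+u_lv_j=0$ for all $l\ne j$. When $v_j\ne0$, these equations confine $u$ to a subspace of dimension at most $1<p$. When $v_j=0$, they force $u_j=0$, which also defines a proper subspace of $v^\perp$. Thus $|J|=d$ outside finitely many proper subspaces, and Theorem 2.3(c) applies. ∎

**Proof of Theorem 2.5.** We impose a parity constraint at all scales, an idea also used by Bradley and Pruss (2009). Here it is placed on the coefficients in a random unbalanced Haar basis; for such bases see Girardi and Sweldens (1997).

*Step 1: the coefficients.* Let $N\sim\mathcal N(0,1)$, let $q$ be the median of $|N|$, and put $g(x)=\operatorname{sign}(|x|-q)$. Let $\xi$ have density $1+\prod_{j=1}^dg(x_j)$ with respect to the standard normal law on $\mathbb R^d$. Any $p$ of its coordinates are independent standard normal.

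We have $\mathbb EN^rg(N)=0$ if $r=0$ or $r$ is odd, and $\mathbb EN^2g(N)>0$. Hence all moments of $\xi$ of order below $2d$ are Gaussian. The cumulant of order $2d$ of $v^\top\xi$ is
$$\chi=(2d)!\,2^{-d}\big(\mathbb EN^2g(N)\big)^d\prod_jv_j^2>0 .$$

*Step 2: the errors.* Let $U=(U_m)_{m\in\mathbb Z}$ be i.i.d. standard exponential labels. Let $m^-<m<m^+$ be the nearest indices on either side of $m$ with labels smaller than $U_m$. Let $\psi_m\in\ell^2(\mathbb Z)$ be the unit vector with sum zero that is a positive constant on $(m^-,m]$, a negative constant on $(m,m^+]$, and zero elsewhere. If two of these supports meet, then one lies in an interval of constancy of the other vector. So the $\psi_m$ are orthonormal.

The indices with $U_m\le t$ cut $\mathbb Z$ into finite intervals $(m,m']$, which we call *$t$-cells*. By counting dimensions, the vectors indexed strictly between $m$ and $m'$ span all vectors on that cell with sum zero. The vectors with labels at most $t$ are constant on each cell. The cell containing a given point grows to $\mathbb Z$ as $t\downarrow0$, so $(\psi_m)$ is almost surely an orthonormal basis.

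Take independent copies $\xi_m$ of $\xi$, independent of $U$, and put
$$E_i=\sum_m\psi_m(i)\,\xi_m .$$
This is a shift-equivariant function of the i.i.d. sequence $(U_m,\xi_m)$, so it is stationary and ergodic. Given $U$, the transformation is orthogonal. Thus any $p$ columns are independent Gaussian white noises, and the joint moments of order at most $4<2d$ are Gaussian. Each row has a density, being conditionally a sum of independent terms one of which has a density.

The score splits as $D_n=A^\top\bar z\,G_n+R_n$, where
$$G_n=n^{-1/2}\sum_{i=1}^nv^\top E_i,\qquad R_n=n^{-1/2}\sum_{i=1}^n\big(A^\top(Z_i-\bar z)E_i^\top+E_iE_i^\top-I\big)v .$$

*Step 3: the limit of $G_n$.* We have $G_n=\sum_mc_{n,m}v^\top\xi_m$, where $c_{n,m}=n^{-1/2}\sum_{i=1}^n\psi_m(i)$ and $\sum_mc_{n,m}^2=1$.

Take a Poisson process of unit intensity on $\mathbb R\times(0,\infty)$. For each of its points $z=(x,y)$, define $\psi_z\in L^2(\mathbb R)$ as above, using the nearest points to the left and right with smaller height. These functions form an orthonormal basis, since the cells cut at height $t$ shrink as $t\to\infty$ and grow as $t\downarrow0$. Thus $c_z=\int_0^1\psi_z$ satisfies $\sum_zc_z^2=1$.

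For each $n$, the labels can be realized as
$$U_m=\min\{y/n:\ (x,y)\text{ is a Poisson point with }\lceil nx\rceil=m\}.$$
For fixed $z$ and large $n$, the point $z$ and its two neighbours are the lowest points of three distinct strips. Hence $c_{n,\lceil nx\rceil}\to c_z$. Both families have unit sum of squares, so the terms outside a large finite set of points have small conditional variance for all large $n$. It follows that $G_n$ converges in law to
$$G=\sum_zc_z\,v^\top\xi_z,$$
where the $\xi_z$ are independent copies of $\xi$.

Given the Poisson process, $G$ has variance $|v|^2$, its other cumulants of order below $2d$ vanish, and its cumulant of order $2d$ is $\chi\sum_zc_z^{2d}$. So $\mathbb EG^{2d}$ exceeds the corresponding moment of $\mathcal N(0,|v|^2)$, and $G$ is not normal.

*Step 4: the remainder.* Take $t=n^{-1/2}$ and consider the $t$-cells contained in $[1,n]$. Their number, their maximal length, and the number of points of $[1,n]$ outside them are all $o_P(n)$.

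For such a cell $C$, of length $\ell$, let $\bar E_C$ be the mean of its rows and put $\tilde E_i=E_i-\bar E_C$. The contribution of $C$ to $\sqrt nR_n$ is $Y_C+Y_C'$, where
$$Y_C=\Big(\sum_{i\in C}A^\top(Z_i-\bar z)\tilde E_i^\top+\sum_{i\in C}\tilde E_i\tilde E_i^\top-(\ell-1)I\Big)v,$$
$$Y_C'=\Big(\sum_{i\in C}A^\top(Z_i-\bar z)\bar E_C^\top+\ell\,\bar E_C\bar E_C^\top-I\Big)v .$$

Condition on $U$. The partial sums of $Z_i-\bar z$ are bounded, and the moments up to order four are Gaussian. So the $Y_C'$ are centered and uncorrelated, with bounded variances. Up to errors whose conditional second moments are $o_P(1)$, we therefore have
$$R_n=n^{-1/2}\sum_CY_C,\qquad G_n=n^{-1/2}\sum_C|C|\,v^\top\bar E_C .$$
The second sum depends only on the $\xi_m$ with $U_m\le t$. Each $Y_C$ depends only on the $\xi_m$ indexed strictly between the two cut points of $C$. Hence the $Y_C$ are conditionally independent of each other and of the second sum.

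Each coordinate of $Y_C$ is a bounded number of centered terms. Every term is a polynomial of degree at most two in at most two Gaussian columns, with variance $O(|C|)$. Thus $\mathbb E(|Y_C|^4\mid U)\le K|C|^2$, and Lyapunov's condition holds because
$$n^{-2}\sum_C|C|^2\le n^{-1}\max_C|C|=o_P(1).$$
Moreover, $\operatorname{Var}(R_n\mid U)$ is non-random and converges.

The conditional characteristic function of $n^{-1/2}\sum_CY_C$ therefore converges in probability to a fixed Gaussian one. So $(G_n,R_n)$ converges in law to $(G,R)$, with $R$ Gaussian and independent of $G$. By Theorem 2.1(a), the limit of $\sqrt n(\widehat\beta-\beta)$ is $-\Delta^{-1}\bar z\,G$ plus an independent Gaussian vector. By Cramér's decomposition theorem, it is not normal. ∎

**Proof of Corollary 2.6.** Let $B$ be a subsequential limit from Theorem 2.1(a). Bound (1) and the mixing of the rows show, as in Lemma A.1, that $B$ has independent increments. A continuous process with independent increments starting at zero is Gaussian. By (3), $\Lambda B(1)$ is centered with covariance $\lim\operatorname{Var}D_n$. All subsequential limits of $D_n$ are thus the same normal law, and the expansion in Theorem 2.1(a) completes the proof. ∎
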